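# One multistable layer of implicit bias neurons simulates networks of any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias neuron was recently proposed as a replacement for the standard unit of artificial neural networks. It adds a fixed lateral interaction, identical for every pair of neurons, and no trainable parameter. How much computation this interaction can carry when the layer has several equilibria has been an open question. Here we prove that, at a constant interaction strength, a single hidden layer evaluated by its usual gradient iteration simulates every Boolean circuit. It therefore reproduces any ReLU classifier, of any depth, away from its decision boundary. The width, the weights and the number of iterations are polynomial, the program is stored in the biases, and the computation tolerates inverse-polynomial adversarial noise at every step. In contrast, below the threshold that guarantees a unique equilibrium, a layer with polynomial weights can always be replaced by three standard layers of polynomial size.

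## Introduction

One hidden layer of standard neurons can approximate any continuous function [1], but some simple functions force it to be exponentially large [2, 3]. The usual remedy is to add layers. Mohedano et al. [4] proposed instead to change the neuron. In their implicit bias neural network (IBNN), which is inspired by dendritic nonlinearities and backpropagating action potentials, each neuron compares its activity with that of the others in its layer, and the output is an equilibrium of these comparisons. They prove universal approximation for such a layer followed by a standard one, and they count the quadratically many standard neurons used to implement its first-order expansion. Their analysis concerns interactions for which the equilibrium is unique. They leave as future work the strong interactions for which the result depends on the path taken by the solver.

Recurrent networks have long been known to be universal computers [5], and Šíma and Orponen proved a version of this for symmetric networks that descend an energy [6]. Equilibrium models contain feedforward networks [7, 8], and they represent all locally Lipschitz maps on bounded domains if the iterated operator may be designed [9]. These constructions write the program into the connections or the operator. Work on simpler connectivity supplies other resources: a designed external signal for uniformly coupled oscillators [10], built-in delay lines with external modulation for a single neuron [11, 12], or trainable access to a stored history of outputs [13]. An IBNN layer has none of them. It is a collection of identical particles on a line, each pulled toward its own input, all moving in one common field.

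Here we show that this is enough for universal computation. While it descends its energy, the layer builds its own clock, logic gates and memory. To our knowledge this is the first efficient universality theorem for an autonomous network whose recurrent weights are all equal. We also show that in the regime of unique equilibria the same layer is worth only a constant number of standard layers.

## Results

### The layer and its solver

For an input $\mathbf x\in[0,1]^N$, let $y_i=\sum_j m_{ij}x_j-b_i$ for $i=1,\dots,D$. An IBNN classifier with one hidden layer computes the score $f$ defined by

$$z_i=y_i-\lambda\sum_{k=1}^D w_{ik}\tanh\big(p(z_k-z_i)\big),\qquad f=\sum_{i=1}^D c_i\,\mathrm{ReLU}(z_i)-c_0 .\tag{1}$$

The standard model (SM) is the case $\lambda=0$. Unless otherwise stated $w_{ik}=1/D$, as in the experiments of [4]. The solution is then unique for every $\mathbf y$ if $\lambda p<1$, and it need not be unique if $\lambda p>1$. We evaluate the layer by the gradient iteration of [4], with a fixed step $\tau\in(0,1]$, starting from the SM response:

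$$\mathbf z^{(0)}=\mathbf y,\qquad z_i^{(n+1)}=(1-\tau)z_i^{(n)}+\tau\Big(y_i+\frac\lambda D\sum_k\tanh\big(p(z_i^{(n)}-z_k^{(n)})\big)\Big).\tag{2}$$

For $\tau=1$ this is plain fixed-point iteration from zero, shifted by one step. A run is *$\nu$-perturbed* if arbitrary errors of size at most $\nu$ are added to each initial value and to each update of each neuron.

### Strong interaction: any depth in one layer

Fix $\lambda p>25/4$. For the value $p=10$ used in [4], $\lambda=1$ will do. Our main result, Proposition 8 in Methods, is the following.

> *Let $g$ be any binary classifier whose values on a grid of spacing $1/Q$ are computed by a Boolean circuit, and let $W$ bound $N$, $Q$ and the size of the circuit. One IBNN layer with $W^{O(1)}$ neurons outputs $g(\mathbf x)$, with margin $1$, at every $\mathbf x$ farther than $1/Q$ from the decision boundary. It does so in every $W^{-O(1)}$-perturbed run, at all steps after the first $W^{O(1)}$.*

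The exponents do not depend on the depth of the circuit, and $\lambda$ and $p$ do not grow with its size. Each neuron reads at most one input coordinate, the input weights are bounded, the biases are $O(\log W)$, and the score reads a single neuron.

### How the layer computes

Almost all the neurons settle quickly and shape the field in which the others move. Placing them at the nodes of a Gaussian quadrature rule makes that field extremely flat, and a small perturbation then carves into it a waiting point followed by a bottleneck. This costs a coupling of $25/12$. We use three copies, called tracks.

Each gate of the circuit is a small packet of neurons parked at a waiting point. A slowly relaxing group of neurons raises the field and releases the packets one after another, at times set by their biases. A released packet spends a prescribed time in the bottleneck. When it leaves, it lowers the field and postpones any packet that was about to be released. Thus a bit is encoded by whether a packet leaves on time, postponement implements NOR, and the packets in transit form the memory.

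The release mechanism is that of the theta neuron [14]. Computing with firing times goes back at least to Maass [15], and arranging a network along delay lines is the idea of [11, 12]. The new point is that one uniform gradient system generates all of these components.

### Unique equilibrium: at most three standard layers

Now fix $\lambda p<1$, which includes every negative $\lambda$. An IBNN layer with polynomial weights is then approximated uniformly, to inverse-polynomial accuracy, by an SM network of polynomial size with three hidden layers (Proposition 9). Two hidden layers suffice at nearly polynomial size, whereas one can require exponential size or weights (Proposition 10). For $\lambda p<1/2$ the upper bounds hold for all the lateral weights allowed in [4].

Unrolling the solver gives only logarithmic depth. A related equivalence between equilibrium models and shallow networks is known for kernel matrices on Gaussian mixtures [16]. Proposition 9 holds for every choice of bounded parameters and every input.

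In the language of circuit complexity, polynomial IBNN layers with $\lambda p<1$ compute only functions in $\mathsf{TC}^0$, the class of constant-depth threshold circuits. With $\lambda p>25/4$ they compute exactly $\mathsf{P/poly}$, the class of all polynomial-size circuits.

## Discussion

These results confirm that the neuron model alone can change what a network expresses efficiently, and they locate where the largest gain lies. With polynomial weights, the regime of guaranteed uniqueness offers at most two extra layers. The multistable regime offers arbitrary depth, paid for in width and solver time. Allowing polynomially bounded lateral weights to be trained could not enlarge this class, since any noise-tolerant run of polynomial length can be simulated by a circuit.

The results have limits. The polynomial exponents are very large, and we make no claim that training finds these biases. The theorem concerns the equilibrium selected by Eq. (2), and another solver may select another one. That the two regimes compute different classes of Boolean functions follows if $\mathsf{TC}^0\ne\mathsf{P/poly}$, which is widely believed but unproved; such barriers are familiar in depth separation [17]. Finally, the range $1\le\lambda p\le25/4$ remains open.

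## Methods

### Conventions

Multiplying $\mathbf z$ and $\mathbf y$ by $p$, we may assume that the nonlinearity is $\sigma=\tanh$ and that the coupling is $\Lambda=\lambda p$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\lambda,p,\tau$. Until Proposition 9 we assume $\Lambda>25/4$.

Each neuron has *mass* $\Lambda/D$. The *landscape* of masses $\mu_k$ at positions $\zeta_k$ is

$$\psi(z)=z-\sum_k\mu_k\,\sigma(z-\zeta_k).$$

One step moves a neuron with input $y$ by $\tau(y-\psi(z))$, where $\psi$ is the current landscape. Every neuron stays within $\Lambda+\nu/\tau$ of its input. Since $\psi'\le1$, an unperturbed run preserves the order of the neurons.

An unperturbed run is gradient descent on

$$E=\tfrac12\|\mathbf z-\mathbf y\|^2-\tfrac{\Lambda}{2D}\sum_{i,k}\ln\cosh(z_i-z_k).$$

The Hessian is at most the identity, so each step lowers $E$ by at least $\frac\tau2\|\nabla E\|^2$. A bounded gradient sequence with this property converges when $E$ is analytic [18]. Its limit solves Eq. (1).

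For masses with $\psi'(\zeta_k)>0$, define a positive definite matrix $\mathrm G$ and a *response kernel* $\Gamma$ by

$$(\mathrm G^{-1})_{kl}=\delta_{kl}\frac{\psi'(\zeta_k)}{\mu_k}+\sigma'(\zeta_k-\zeta_l),\qquad 
\Gamma(z,z')=\sigma'(z-z')-\sum_{k,l}\sigma'(z-\zeta_k)\,\mathrm G_{kl}\,\sigma'(\zeta_l-z').\tag{3}$$

Here we use that $\sigma'=\operatorname{sech}^2$ has a positive Fourier transform.

### A flat landscape that the solver reaches

Let $u_k$ and $\omega_k$, $k=\pm1,\pm2$, be the nodes and weights of the four-point Gauss–Legendre rule, normalized by $\sum\omega_k=1$. Put $\zeta_k^*=\operatorname{artanh}u_k$ and $\mu_k^*=\omega_k/(1-u_k^2)$. Let $\psi_*,\mathrm G_*,\Gamma_*$ be the associated objects, and let $y_k^*=\psi_*(\zeta_k^*)$. The configuration is symmetric about $0$ and has total mass $25/12$.

| $k$ | $u_k^2$ | $\omega_k$ | $\mu_k^*$ | $\zeta_k^*$ | $y_k^*$ |
|---|---|---|---|---|---|
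| 1 | $(15-2\sqrt{30})/35$ | $(18+\sqrt{30})/72$ | 0.368688 | 0.354071 | in $(0,10^{-5})$ |
| 2 | $(15+2\sqrt{30})/35$ | $(18-\sqrt{30})/72$ | 0.672978 | 1.297725 | 0.017963 |

**Proposition 1.**

1. *We have $\psi_*'(z)>0$ for $z\neq0$, and $\psi_*'(z)=k_0z^8+O(z^{10})$ with $k_0>0$.*
2. *The map from four masses and four positions to the Taylor polynomial of degree 7 of $\psi'$ at $0$ has an invertible Jacobian at $(\mu^*,\zeta^*)$.*
3. *We have $\Gamma_*(0,0)>0$, and $\chi:=1-\sum_{k,l}\sigma'(\zeta_k^*)(\mathrm G_*)_{kl}e^{2\zeta_l^*}\ne0$.*

*Proof.* For any four masses write $u_k=\tanh\zeta_k$, $\omega_k=\mu_k(1-u_k^2)$ and $X=\tanh z$. The addition formula gives

$$\psi'(z)=(1-X^2)\Big[\frac12\int_{-1}^1\frac{du}{(1-uX)^2}-\sum_k\frac{\omega_k}{(1-u_kX)^2}\Big].$$

For the Gauss rule, the bracket is a positive constant times the eighth derivative $9!\,X^8(1-uX)^{-10}$ at some $u\in[-1,1]$. This proves part 1.

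The coefficient of $X^n$ in the bracket is a constant minus $(n+1)\sum_k\omega_ku_k^n$. For $0\le n\le7$, the Jacobian of these moments is a confluent Vandermonde matrix with rescaled columns. This proves part 2.

The number $\Gamma_*(0,0)$ is a Schur complement in a positive definite matrix, so it is positive. By symmetry, $e^{2\zeta_l^*}$ may be replaced by $\cosh2\zeta_l^*$ in $\chi$. To four decimals, this gives

$$\chi=1-2(0.8844\,q_1+0.2584\,q_2),\qquad\begin{pmatrix}1.6285&0.5937\\0.5937&1.1606\end{pmatrix}\mathbf q=\begin{pmatrix}1.2614\\6.7386\end{pmatrix}.$$

Thus $\mathbf q\approx(-1.65,6.65)$ and $0.47<\chi<0.49$. ∎

**Proposition 2.** *The iteration for the four masses $\mu_k^*$, with inputs and initial positions $y_k^*$, converges to $\zeta^*$.*

*Proof.* Symmetry and order are preserved, and the limit is an equilibrium. Distinct inputs have distinct equilibrium positions. It therefore suffices to show that only one symmetric equilibrium has $0<z_1<z_2$.

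Put $\alpha_k=2z_k$, $\varphi_k(\alpha)=(\alpha-2y_k^*)\coth\alpha$ and

$$\varrho=\frac{\cosh\alpha_2-\cosh\alpha_1}{\cosh\alpha_2+\cosh\alpha_1}\in(0,1).$$

By the identity $\tanh(z+z')+\tanh(z-z')=2\sinh2z/(\cosh2z+\cosh2z')$, the equilibrium equations are

$$\varphi_1(\alpha_1)=\tfrac{25}{12}-2\mu_2^*\varrho,\qquad\varphi_2(\alpha_2)=\tfrac{25}{12}+2\mu_1^*\varrho.\tag{4}$$

We have $\varphi_k'=(\sinh\alpha\cosh\alpha-\alpha+2y_k^*)/\sinh^2\alpha$. Differentiation shows that $\sinh\alpha\cosh\alpha-\alpha\ge\frac23\sinh^3\alpha/\cosh\alpha$, so $\varphi_k'>\frac23\tanh\alpha$. Also, $\varphi_k'\le\tanh\alpha$ is equivalent to $\varphi_k\ge1$.

Hence Eq. (4) determines $\alpha_1,\alpha_2$ as functions of $\varrho$. The function $F(\varrho)=\ln\cosh\alpha_2-\ln\cosh\alpha_1$ satisfies $F'<25/8$ everywhere, and $F'\ge25/12$ on $[0,0.6]$. An equilibrium requires

$$F(\varrho)=\ln\frac{1+\varrho}{1-\varrho}.$$

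On $[0.6,1)$ the right side has derivative at least $25/8$, so there is at most one solution there.

Substitution in Eq. (4) gives $\alpha_1<2.01$ and $\alpha_2>2.05$ at $\varrho=0$, and it gives $\alpha_1<1.26$ and $\alpha_2>2.41$ at $\varrho=0.45$. Thus $F(0)>0.038$ and $F(0.45)>1.08$. The right side is convex, and at $0$, $0.45$, $0.6$ it is at most $0$, $0.970$, $1.387$. It therefore lies below the line $0.038+\frac{25}{12}\varrho$ on $[0,0.45]$, and below $1.08+\frac{25}{12}(\varrho-0.45)$ on $[0.45,0.6]$. So $[0,0.6]$ contains no solution. ∎

### Three tracks

Start from $(a_0,a_1,a_3,a_4)=(-4,0,1,2)$, and choose $a_2\in(0,1)$ so that

$$\Pi(\xi)=(\xi-a_0)^2(\xi-a_1)(\xi-a_2)(\xi-a_3)^3(\xi-a_4)$$

has integral zero over $[a_1,a_3]$. Translate all the roots so that their sum, with multiplicity, is zero. Then $a_0<0<a_1$. Let $a_5>a_4$ be the last zero of $\int_{a_1}^\xi\Pi$, and let $J=[a_0-1,a_5+1]$. The point $a_1$ will be the waiting point, $a_3$ the bottleneck and $a_5$ the landing point.

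Let $r$ be small, and set

$$T=r^{-70},\qquad U=r^{-18}T^{-2},\qquad\Omega=UT^{1/2}.$$

Track $j\in\{-1,0,1\}$ has center $o_j=(j+2)\ln(1/r)$, local coordinate $\xi=(z-o_j)/r$ and a prescribed delay $\Delta_j\in[r,1]$. The *load* of a neuron or a group is $r^{-8}$ times its mass. The layer has four kinds of groups, and the neurons of a group share their input.

- There are twelve *anchors*, four for each track.
- Each track has one *clock*, with load $\Omega$ and *home* $\xi=a_0$.
- There are $O(1/r)$ *packets*, with total load $O(r^{-3}U)$. Each has home $\xi=a_1$ on its track.
- A *spare* group carries the remaining mass and has input $-\ln(1/\nu)-2\Lambda$. Its force on the other groups is constant up to $O(\nu)$, and we treat it as constant.

Clock and packet neurons are called *light*. The noise level $\nu$ is a high power of $r$, chosen last, and no constant below depends on it. We take $D=\lceil1/(r\nu)\rceil$. Rounding the masses to multiples of $\Lambda/D$ changes each update by $O(\nu)$, so we treat the masses as exact and count the difference as noise.

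From now on $\psi$ is the landscape with the anchors at the positions chosen below and the light neurons at home. The sums in Eq. (3) run over the anchors, and $\Gamma_{jj'}(\xi,\xi')=\Gamma(o_j+r\xi,o_{j'}+r\xi')$.

**Proposition 3.** *The anchors can be given masses $\mu_k^*+O(r^2)$ and positions $o_j+\zeta_k^*+O(r^2)$ so that*

$$P_j(\xi):=r^{-9}\big(\psi(o_j+r\xi)-\psi(o_j+ra_1)\big)$$

*satisfies, on a fixed complex neighborhood of $J$,*

$$P_j'(\xi)=(k_0+O(r))(\xi-a_0)^2(\xi-a_1)(\xi-a_{2,j})(\xi-a_3)^3(\xi-a_4),\qquad a_{2,j}=a_2+O(r),$$

*together with*

$$-P_j(a_3)\asymp(T\Delta_j)^{-4/3},\qquad\int_{a_2}^{a_4}\frac{d\xi}{-P_j(\xi)}=T\Delta_j\,(1+O(r^8)).\tag{5}$$

*On $J\times J$ the kernels $\Gamma_{jj'}$ have bounded derivatives, and*

$$\Gamma_{jj}\asymp1,\qquad\Gamma_{jj'}\asymp r^2\ \text{ if }|j-j'|=1,\qquad\Gamma_{jj'}=O(r^4)\ \text{ if }|j-j'|=2.\tag{6}$$

*Proof.* Take trial values $a_{2,j}$ near $a_2$. Let $\Pi_j(z)$ be the monic polynomial whose roots are $r$ times the eight required roots. Because the roots of $\Pi$ sum to zero, the coefficients of $\Pi_j-z^8$ are $O(\eta)$, where $\eta=r^2+r\max_j|a_{2,j}-a_2|$.

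We require that $\psi'(o_j+z)$ have zero remainder on division by $\Pi_j$. The remainder is given by a contour integral over $|z|=1$, where the other tracks and the light neurons contribute $O(r^2)$. These 24 equations are therefore an $O(\eta)$ perturbation, in $C^1$, of three copies of the system in Proposition 1(2). They have a solution within $O(\eta)$ of the unperturbed one, depending continuously on the $a_{2,j}$. The quotient is $\psi_*'(z)/z^8+O(r)$, which gives the formula for $P_j'$.

Integration gives $P_j(a_3)=k_1(a_{2,j}-a_2)+O(r)$ with a constant $k_1\neq0$. Let $d_j=-P_j^{(4)}(a_3)/24\asymp1$. By the Poincaré–Miranda theorem, the three equations

$$-P_j(a_3)=v_j:=d_j^{-1/3}\big(\pi/(\sqrt2\,T\Delta_j)\big)^{4/3}$$

have a solution in a cube $|a_{2,j}-a_2|\le Cr$. There $\eta=O(r^2)$. Since $-P_j(a_3+h)=v_j+d_jh^4(1+O(h))$, the integral in Eq. (5) equals $\frac\pi{\sqrt2}d_j^{-1/4}v_j^{-3/4}(1+O(v_j^{1/4}))$, as required.

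For bounded $u,u'$ we have $\sigma'(o_j+u-o_{j+1}-u')=4r^2e^{2u}e^{-2u'}+O(r^4)$. Expand $\mathrm G$ around its three diagonal blocks. This gives $\Gamma_*(0,0)+O(r)$ within a track and $O(r^4)$ between the outer tracks. For adjacent tracks, the four first-order terms factor as $4r^2\chi^2+O(r^3)$. Proposition 1(3) now gives Eq. (6). ∎

The anchors have total mass $25/4+O(r^2)<\Lambda$, so the spare mass is positive. This is the only use of the hypothesis on $\Lambda$. We write $a_{5,j}=a_5+O(r)$ for the last zero of $P_j$ in $J$.

### Motion of the light neurons

An anchor assigned to position $\zeta$ receives the input $\psi(\zeta)$. A light neuron $i$ with track $j_i$, home $\bar\xi_i$ and load $\gamma_i$ receives the input $\psi(o_{j_i}+r\bar\xi_i)+r^9\theta_i$. Here $\theta_i=0$ for clocks and $\theta_i=O(U)$ for packets.

For an integer $n_0=O(\ln(1/r))$ fixed below, put $t=\tau r^8(n-3n_0)$ and interpolate linearly between steps. A dot denotes the right derivative in $t$. Let $\operatorname{osc}_i$ be the oscillation of $\xi_i$ over the preceding $n_0+1$ steps.

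**Proposition 4.** *In every $\nu$-perturbed run, each light neuron has $\xi_i(0)=o(1)$. For $t\ge0$ it stays in $J$, has $\operatorname{osc}_i=O(r^7)$ and satisfies, with $j=j_i$,*

$$(1+O(r^8))\dot\xi_i=P_j(\bar\xi_i)-P_j(\xi_i)+\theta_i-\sum_l\gamma_l\int_{\bar\xi_l}^{\xi_l}\Gamma_{jj_l}(\xi_i,\xi)\,d\xi+O\Big(r^7U+\sum_l\gamma_l\operatorname{osc}_l\Big).\tag{7}$$

*For two neurons in the same packet and $t\le3T$,*

$$|\xi_i(t)-\xi_l(t)|\le\nu r^{-C}\exp\Big(C\int_0^t\big(\max(\xi_i,\xi_l)-a_1\big)_+\,dt'\Big).\tag{8}$$

*Proof.* We first show that the anchors are stable, including against splitting. Let $e_i$ be the displacement of a neuron in anchor $k$, and let $\bar e_k$ be the mean over that anchor. The linearized update is

$$e_i\mapsto(1-\tau\psi'(\zeta_k))e_i-\tau\sum_l\sigma'(\zeta_k-\zeta_l)\mu_l\bar e_l.$$

For the four-point configuration, deviations from the means are multiplied by numbers in $[0,1)$. The means are multiplied by $\mathrm{Id}-\tau\mathrm G_*^{-1}\operatorname{diag}(\mu^*)$. In the mass-weighted inner product, $\mathrm G_*^{-1}\operatorname{diag}(\mu^*)$ is positive definite and equals the identity minus a graph Laplacian. So these multipliers also lie in $[0,1)$.

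The update therefore contracts at a fixed rate $\rho<1$ on a ball of fixed radius, in a norm equivalent to the maximum norm uniformly in $D$. The same holds for the twelve anchors, which are an $O(r^2)$ perturbation of three such configurations.

Next we follow the initial steps. The tracks always remain $\ln(1/r)-O(1)$ apart. Hence the force on track $j$ from outside it is $f_j+O(r^2)$, where $f_j$ is the mass to its left minus the mass to its right. In the coordinate $\tilde z=z-o_j+(1-\tau)^nf_j$, its anchors run the iteration of Proposition 2 with errors $O(r^2)$. The exact trajectory enters the contracting ball after boundedly many steps, so the anchors always stay within $O(r^2)$ of it.

A light neuron starts at $\tilde z=O(r^2)$ and obeys

$$\tilde z^{(n+1)}=(1-\tau)\tilde z^{(n)}+\tau h_n(\tilde z^{(n)})+O(r^2),$$

where $h_n$ is the force of the four exact masses. This function is odd, and $0\le h_n'\le1+C\rho^n$ because $\psi_*'\ge0$. Thus $\tilde z^{(n)}=O(r^2(n+1))$. Put $\epsilon=r^8\Omega$, choose $n_0$ with $\rho^{n_0},(1-\tau)^{n_0}\le\epsilon^2$, and take $\nu\le\epsilon^2$. Then $\xi_i(0)=O(r\ln(1/r))$.

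The displacement of the light neurons from home changes the force at $z$ by

$$F_n(z)=-r^9\sum_l\gamma_l\int_{\bar\xi_l}^{\xi_l}\sigma'(z-o_{j_l}-r\xi)\,d\xi.$$

Both $F_n$ and $F_n'$ are $O(\epsilon)$. By contraction, the anchor displacements are $O(\epsilon)$ from step $2n_0$ on. Their means then obey the linearized recursion with forcing $\tau F_n(\zeta_k)+O(\epsilon^2)$. Summing over the last $n_0$ steps gives, for $n\ge3n_0$,

$$\mu_k\bar e_k=\sum_l\mathrm G_{kl}F_n(\zeta_l)+O\Big(\epsilon^2+r^9\sum_l\gamma_l\operatorname{osc}_l\Big).$$

Substitute this into the update of a light neuron, use Eq. (3), and note that $\epsilon^2r^{-9}\le r^7U$. This gives Eq. (7) at the step times. Interpolation contributes the factor $1+O(r^8)$ and terms bounded by the oscillations.

All terms after the first two on the right of Eq. (7) are $O(\Omega)$. So the velocity points inward at both ends of $J$ and is bounded. This gives the claims about $J$ and $\operatorname{osc}_i$.

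Finally, two neurons of a packet undergo the same map, up to noise. Each of the first $3n_0$ steps multiplies their distance by at most $1+\Lambda$. Later the map has derivative $1+\tau r^8(-P_j'+O(\Omega))$, and $-P_j'(\xi)\le C(\xi-a_1)_+$ on $J$. Within one step, $(\xi-a_1)_+$ changes by at most a factor of $2$ plus $O(\Omega)$. Since $\Omega T=o(1)$, Grönwall's inequality gives Eq. (8). ∎

We now use the slow time $s=t/T$. A packet neuron is *released* when it first reaches $a_2$. A packet is *held* as long as none of its neurons has exceeded $a_1$.

**Proposition 5.** *There are numbers $A_j\asymp1$, independent of the $\theta_i$ and of the noise, such that the following hold with $R_j(s)=-A_js^{-1/2}$.*

1. *For $1/4\le s\le3$, the clocks contribute $U\big(R_j(s)+O(r^7+|\xi_i-a_1|)\big)$ to Eq. (7). Afterwards they contribute $O(U)$.*
2. *For $1/4\le s\le3$, packet neurons satisfy $\xi_i\ge a_1-CT^{-1/2}$. If $\theta_i\le(A_{j_i}+o(1))U$ for all of them, every packet is held until $s=1/2$.*
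3. *A neuron released at time $s'\ge1/2$ never returns below $a_2$. From time $s'+r^7$ on, it satisfies $\xi\ge a_3-r^5$. It is within $r^5$ of $a_3$ during $[s'+r^7,s'+\Delta_j-r^7]$, and within $r^5$ of $a_{5,j}$ after $s'+\Delta_j+r^7$.*

*Proof.* Let $\mathcal E$ be the right side of Eq. (7) without its first two terms, so that $\mathcal E=O(\Omega)$. On $[a_0-1,a_1]$, the difference $P_j(\xi)-P_j(a_0)$ is comparable to $(\xi-a_0)^3$. A clock neuron therefore has $|\xi-a_0|=O((1+t)^{-1/2}+\Omega^{1/3})$. Since $\Omega^{4/3}=r^{-6}U$, substituting this bound back gives

$$\mathcal E=O\big(\Omega(1+t)^{-1/2}+r^{-6}U\big).\tag{9}$$

For $t\le3T$ this is $O(r^{11}(1+t)^{-3/2})$. By comparison, a clock neuron then has $\xi-a_0\asymp(1+t)^{-1/2}$ and $\dot\xi=-(1+O(r^8))(P_j(\xi)-P_j(a_0))$. Separation of variables gives

$$\xi-a_0=(\kappa_jt)^{-1/2}(1+O(r^8))\quad\text{for }T/4\le t\le3T,\qquad\kappa_j=P_j'''(a_0)/3.$$

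This proves the first claim, with $A_j=\sum_{j'}\Gamma_{jj'}(a_1,a_0)\kappa_{j'}^{-1/2}$. Later the displacement stays $O(T^{-1/2})$, because $r^{-6}U=o(T^{-3/2})$.

On $[a_0-1,a_2]$ we have $-P_j(\xi)\asymp(\xi-a_1)^2$. By Eq. (9), the curve $a_1-C(1+t)^{-1/2}$ is a lower barrier for packet neurons up to $t=3T$. While all packets are held, they therefore contribute $O(r^{-3}U(1+t)^{-1/2})$, which is negligible compared with the clocks. For $s\le1/2$, the clocks contribute at most $-(\sqrt2-o(1))A_jU$ at $a_1$. The velocity at $a_1$ is thus negative, and no neuron can be the first to cross it. This proves part 2.

For $s\ge1/2$, Eqs. (5) and (9) give $\dot\xi=-(1+O(r^8))P_j(\xi)$ on $[a_2,a_4]$. Crossing this interval takes slow time $\Delta_j+O(r^8)$. The portion with $|\xi-a_3|\ge r^5$ takes slow time $O(r^{-15}/T)$. Beyond $a_4$ the neuron approaches the simple zero $a_{5,j}$ exponentially in $t$, up to an error $O(r^{-6}U)$. This proves part 3. ∎

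### Logic with release times

A *program* consists of an integer $K\ge3$ and a set of packets $(q,j)$, with *slot* $q\in\{0,\dots,q_*\}$ and track $j$. The packet $(q,j)$ is a *parent* of every packet in slot $q+K+j$. We impose three rules.

- Two packets in the same slot lie on tracks $-1$ and $1$.
- A packet and its parent never lie on opposite outer tracks.
- Slot $q_*$ contains only the *output* packet. It lies on track $0$ and has exactly one parent, also on track $0$.

A packet without parents carries an affine *test* $\ell(\mathbf x)\in[-1,1]$. Its value is $1$ if $\ell\ge r$ and $0$ if $\ell\le-r$. For every other packet we put $\ell=0$. Its value is $1$ if all its parents have value $0$, and $0$ if some parent has value $1$. In the remaining cases the value is undefined.

To realize a program, take $r\le1/(q_*+K+1)$, give each packet the load $r^2U$, and set

$$s_q=1+qr,\qquad\Delta_j=(K+j)r-r^5.$$

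Add one *stop* packet in slot $q_*$ on track $1$, with load $r^{-3}U$ and $\ell=-1$. To every packet $(q,j)$, including the stop, assign

$$\theta=U\Big[r^3\ell(\mathbf x)-R_j(s_q)+r^2\sum_{(q',j'):\,q'<q}\int_{a_1}^{\hat a}\Gamma_{jj'}(a_1,\xi)\,d\xi\Big],\tag{10}$$

where $\hat a=a_{5,j'}$ if $q'+K+j'<q$, and $\hat a=a_3$ otherwise. This is affine in $\mathbf x$ and satisfies the hypotheses of Propositions 4 and 5.

**Proposition 6.** *Let $\nu$ be a sufficiently high fixed power of $r$. For all $s\ge3$, the neurons of the output packet satisfy $\xi\ge a_2$ if its value is $1$, and $\xi\le a_1$ if its value is $0$.*

*Proof.* We prove the following by induction on $q<q_*$, with constants independent of $q$.

> Every neuron of slot $q$ is released at time $s_q+O(r^2)$. It is released by $s_q+Cr^6$ if its packet has value $1$, and not before $s_q+cr^4$ if its packet has value $0$. All later packets are held until $s_q+r/2$.

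*Later packets are held.* Consider the window $|s-s_q|\le r/2$. By induction and Proposition 5(3), each earlier packet that is not due to land in this window is within $r^5$ of the point $\hat a$ of Eq. (10). Held packets contribute $O(r^{-3}T^{-1/2}U)$. For a packet in a slot $q''>q$, the right side of Eq. (7) at $a_1$ is therefore

$$U\big[R_j(s)-R_j(s_{q''})+O(r^2(q''-q+1))\big]<0.$$

So no later neuron can be the first to cross $a_1$. The same estimate holds all packets during $[1/2,1-r/2]$, which starts the induction.

*The equation in the window.* For a neuron of packet $(q,j)$, Eqs. (7) and (10) give

$$(1+O(r^8))\dot\xi=-P_j(\xi)+U\big[R_j(s)-R_j(s_q)+r^3\ell-I(s)+O(r^6+|\xi-a_1|+\hat\gamma d)\big].\tag{11}$$

Here $\hat\gamma U$ is the load of this packet, and $d$ is the largest distance from $a_1$ of any of its neurons over the last $n_0+1$ steps. The inhibition is

$$I(s)=\frac1U\sum_{l\text{ in a parent}}\gamma_l\int_{a_3}^{\xi_l}\Gamma_{jj_l}(a_1,\xi)\,d\xi.$$

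A second packet in the same slot contributes $O(r^2\cdot r^4)$, by the first rule and Eq. (6). By the second rule, $-O(r^7)\le I\le O(r^2)$, and $I\ge cr^4$ once a whole parent has landed.

Two consequences are immediate. First, the packet is held as long as $R_j(s)-R_j(s_q)+r^3\ell-I<-Cr^6$. Second, write $h=\xi-a_1$. For $s\ge s_q+Cr^2$, an unreleased neuron has $\dot h\ge c(h^2+r^2U)$, so it is released within a further slow time $O(r^8)$. Hence all release times are $s_q+O(r^2)$, even when the value is undefined.

*Value 0.* If the test has $\ell\le-r$, the packet is held until $s_q+cr^4$. If a parent has value $1$, that parent has landed by $s_q-r^5/2$. Before that time the clock term holds the packet. Afterwards the inhibition holds it until $s_q+cr^4$.

*Value 1.* Either $\ell\ge r$ and $I=0$, or all parents stay near $a_3$ until $s_q+cr^4$, so that $I=O(r^7)$. In both cases there is a time $s^*\le s_q$ with the following property:

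> (∗) The packet is held until $s^*-Cr^6$. From then until $s^*+r^5$, the bracket in Eq. (11) equals $R_j(s)-R_j(s^*)+O(r^6+r^{-3}d)$.

We claim that (∗) forces the whole packet to be released by $s^*+O(r^6)$. The point is to exclude that some of its neurons leave first and inhibit the others.

Follow any one neuron until its release, for as long as the packet has diameter at most $U$. Its speed is $O(h^2+r^{-6}U)$, so $d=O(|h|+U)$. The term $r^{-3}U|h|$ is at most a small multiple of $h^2$ plus $O(r^{-6}U^2)$. Put $t_0=r^6T$, so that $r^6U=t_0^{-2}$. We obtain

$$\dot h\ge ch^2+cU(s-s^*)_+-Ct_0^{-2}.$$

After slow time $s^*+C'r^6$ this gives $\dot h\ge c(h^2+t_0^{-2})$. The neuron is then released within a further time $O(t_0)$.

During this period the region $h\le C'/t_0$ contributes $O(1)$ to $\int h_+\,dt$. Above that region $\dot h\ge ch^2$, which contributes $O(\ln t_0)$. By Eq. (8) the diameter is at most $\nu r^{-C}$, with $C$ independent of $\nu$. We choose $\nu$ so that this is at most $U/2$. The assumption on the diameter then never fails. This proves the claim and completes the induction.

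*The last slot.* The output packet and its parent contribute only $O(r^4)$ to the bracket for the stop packet, while $r^3\ell=-r^3$. So the stop is held until $s_{q_*}+cr^3$. If the output has value $1$, it is released before that time, as above, and it never returns below $a_2$.

Suppose that the output has value $0$. Its parent is on the same track, so $I\ge cr^2$ from time $s_{q_*}-r^5/2$ on. Since $\Gamma_{01}>0$, the stop packet can raise the bracket for the output by at most $O(r^4)$, including its oscillation term. The output is therefore held until $s_{q_*}+cr^2$.

Meanwhile the stop obeys Eq. (11), with $I$ constant up to $O(r^6)$. It satisfies (∗) with $s^*-s_{q_*}\asymp r^3$, so it is entirely released by $s_{q_*}+O(r^3)$. From then on it contributes at most $-cU/r$ to Eq. (7) on track $0$. All other terms at $a_1$ are $O(U)$, so the output is held forever. ∎

### Simulation of circuits and deep networks

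A monotone circuit is built from two-input AND and OR gates. On partly undefined inputs, a gate has a value whenever its defined arguments determine one.

**Proposition 7.** *A monotone circuit whose inputs are tests, with $V$ inputs and gates in total, is computed by a program with $K=O(V)$ and $q_*=O(V^3)$.*

*Proof.* Arrange the slots in rows of length $K$. A packet at position $u$ on track $j$ is a parent of position $u+j$ in the next row. Call a row a *register* if it has only packets on track $0$. The first row is a register containing the tests.

Below each packet of a register, place a packet on track $0$, or packets on any subset of the outer tracks. Each has a single parent and negates it. In the row after that, place a packet on track $0$ in every slot that has a parent. The result is a new register, in which each position holds the AND of the values sent to it.

In two rows we can thus keep, discard or move a value, copy it to both neighboring positions, exchange two neighbors, or take their AND. A single row on track $0$ negates an entire register, so we also obtain OR.

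Take $K$ to be a sufficiently large multiple of $V$, and keep the ends of each row empty. To evaluate a gate, move its arguments to the free part of the row, copy them and combine the copies. This takes $O(V)$ rows. Finally, discard everything except the output and negate it twice. All three rules hold. ∎

**Proposition 8 (main result).** *Fix $\lambda,p>0$ with $\lambda p>25/4$, and fix $\tau\in(0,1]$. There is a constant $C$ with the following property. Let $g:[0,1]^N\to\{0,1\}$. Suppose that its values on $\{0,1/Q,\dots,1\}^N$ are computed from the binary numerators by a Boolean circuit of size at most $W$, where $W\ge\max(N,Q,2)$.*

*Then there is a classifier of the form (1), with uniform lateral weights and*

$$D\le W^C,\qquad|m_{ij}|\le C,\qquad|b_i|\le C\ln W,\qquad|c_i|\le W^C,$$

*such that the following holds. If $g$ is constant on the points of the cube within $\ell_\infty$-distance $1/Q$ of $\mathbf x$, then every $W^{-C}$-perturbed run of Eq. (2) has*

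$$(2g(\mathbf x)-1)\,f\ge1$$

*at every step $n\ge W^C$. The unperturbed run converges to a solution of Eq. (1) that satisfies the same inequality.*

*Proof.* A test is undefined near its threshold, so we take a majority over shifted grids, in the spirit of [19]. For each shift $h=1,\dots,2N+1$, compare every coordinate $x_l$ with the thresholds

$$u=\frac{k+h/(2N+2)}{Q},\qquad0\le k<Q.$$

The number of thresholds below $x_l$, divided by $Q$, is a grid value within $1/Q$ of $x_l$. Apply the circuit for $g$ to the resulting grid point. Using both tests $\pm(x_l-u)$, and computing every gate together with its complement [20], we obtain a monotone circuit. Combine the $2N+1$ copies by a monotone majority circuit, for example a sorting network. The total size is $W^{O(1)}$.

Take $r=W^{-O(1)}$ small enough for Propositions 3–7, and with $2r<1/(Q(2N+2))$. Each coordinate is within $r$ of at most one threshold. Hence at least $N+1$ copies have all their tests defined, and these return $g(\mathbf x)$. A monotone circuit has a defined value whenever setting all its undefined inputs to $0$ and setting them all to $1$ give the same answer. So the output packet has value $g(\mathbf x)$.

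By Proposition 6, any one neuron of that packet eventually satisfies $z\ge o_0+ra_2$ if $g(\mathbf x)=1$, and $z\le o_0+ra_1$ otherwise. Its activity is positive, so ReLU leaves it unchanged. An affine readout with coefficients $O(r^{-1}\ln(1/r))$ gives margin $1$.

Slow time $3$ corresponds to $O(r^{-78})$ steps, and $D$ and $1/\nu$ are polynomial in $1/r$. The nonzero input weights are $\pm r^{12}U$, and the biases are $O(\ln(1/\nu))$. Convergence was established under Conventions. ∎

**Corollary 8.1.** *Let $\lambda p>25/4$.*

1. *Proposition 8 applies to every ReLU classifier with rational weights, of any depth, with $W$ polynomial in $Q$ and in the number of bits that describe the classifier.*
2. *The Boolean functions computed with margin $1$ by one IBNN layer, with polynomial width, weights and number of steps and inverse-polynomial noise tolerance, are exactly those in $\mathsf{P/poly}$.*

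*Proof.* A rational ReLU network can be evaluated exactly at grid points in polynomial time, which gives part 1. For part 2, extend a Boolean function to the cube by rounding, and take $Q=4$. Conversely, carrying out Eq. (2) with logarithmically many bits is a perturbed run, and a circuit of polynomial size can do so. ∎

### Constant depth when the solution is unique

**Proposition 9.** *Fix $\lambda\in\mathbb R$ and $p>0$. Assume either that $w_{ik}=1/D$ and $\lambda p<1$, or that $w$ is symmetric and nonnegative with row sums $1$ and $\lambda p<1/2$. Let $B\ge16$ bound $N$, $D$, $1/\varepsilon$ and all $|m_{ij}|,|b_i|,|c_i|$.*

*Then Eq. (1) has a unique solution. Its score is uniformly $\varepsilon$-approximated on $[0,1]^N$ by an SM ReLU network with three hidden layers whose width and weights are $B^{O(1)}$. With two hidden layers, width and weights $B^{O(\ln\ln B)}$ suffice.*

*Proof.* We use Barvinok's interpolation method [21], followed by the sampling argument of Maurey and Barron [22]. Put $H_i(\mathbf z)=\sum_kw_{ik}\sigma(z_i-z_k)$, and consider $\mathbf z=\mathbf y+\ell H(\mathbf z)$ for real $\ell$ between $0$ and $\Lambda$.

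The Jacobian $H'$ is a graph Laplacian with edge weights at most $w_{ik}$. We claim that $\mathrm{Id}-\ell H'$ is uniformly positive definite and that its inverse has bounded maximum norm. For $\Lambda<1/2$ this follows from diagonal dominance. For uniform weights and $0<\ell<1$, the matrix is the sum of a diagonal matrix with entries at least $1-\ell$ and a positive semidefinite matrix with entries in $[0,\ell/D]$. If it maps $\mathbf e$ to a vector of maximum norm $1$, then $\|\mathbf e\|_2\le\sqrt D/(1-\ell)$, and each row gives $|e_i|\le(1-\ell)^{-2}$. This proves the claim, and with it existence and uniqueness.

On $\{|\operatorname{Im}z_i|\le1/2\}$, the map $H$ and its first two derivatives are bounded in the maximum norm by absolute constants. The implicit function theorem therefore extends $\mathbf z(\ell)$ holomorphically to a complex $\delta$-neighborhood of the segment, with $\|\mathbf z-\mathbf y\|_\infty\le C$. The constants $\delta$ and $C$ do not depend on $D$, $w$ or $\mathbf y$.

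Let $\Phi$ map the unit disc conformally onto this neighborhood, with real coefficients and $\Phi(0)=0$. Let $\Phi(\beta)=\Lambda$. Then

$$z_i(\Phi(\alpha))-y_i=\sum_{n\ge1}g_{i,n}\alpha^n,\qquad|g_{i,n}|\le C.$$

Since $|\beta|<1$, the first $O(\ln B)$ terms give any fixed inverse-polynomial accuracy at $\alpha=\beta$.

Put $X_{ik}=\sigma(y_i-y_k)$. The addition formula gives

$$\sigma(y_i-y_k+u)=\frac{X_{ik}+\tanh u}{1+X_{ik}\tanh u}=\sum_{m\ge0}\pi_m(X_{ik})\,u^m,$$

where $\pi_m$ has degree at most $m+1$ and the sum of its absolute coefficients is at most $C^m$. Insert this into the fixed-point equation. By induction, $g_{i,n}$ is a polynomial of degree at most $2n-1$ in the variables $X_{kl}$. Its coefficient sum is at most the $n$-th coefficient of the solution of

$$Y=\frac{\hat\Phi(\alpha)}{1-2CY},\qquad Y(0)=0,$$

where $\hat\Phi$ is $\Phi$ with its coefficients replaced by their absolute values. This solution is analytic near $0$, so its coefficients grow at most exponentially.

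Consequently $z_i-y_i$ is approximated by a polynomial in the $X_{kl}$ of degree $O(\ln B)$ and coefficient sum $B^{O(1)}$. Each monomial is bounded by $1$ and is $B^{O(1)}$-Lipschitz in $\mathbf x$. Sample monomials in proportion to their absolute coefficients. By Hoeffding's inequality on a grid of $B^{O(N)}$ points, $B^{O(1)}$ samples give a uniform approximation.

Writing $X=(2+X)-2$ expands each sampled monomial into $B^{O(1)}$ terms of the form $\exp\sum\ln(2+X_{kl})$. Their coefficients are $B^{O(1)}$ and their exponents are $O(\ln B)$. By piecewise linear interpolation, a first hidden layer approximates the functions $\ln(2+\sigma(y_k-y_l))$, and a second approximates the exponentials. Both layers also carry $\mathbf y$. A third applies the output ReLU of Eq. (1).

For two hidden layers, let $R$ be a sufficiently large power of $B$ that bounds all $|y_k-y_l|$. On $[-R,R]$, the function $\sigma(u)-\frac12\sigma(u-2R)-\frac12\sigma(u+2R)$ differs from $\sigma$ by $O(e^{-R})$. Its Fourier transform has modulus

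$$\frac{\pi(1-\cos2R\omega)}{|\sinh(\pi\omega/2)|}.$$

This has integral $O(\ln R)$, of which $O(e^{-R})$ comes from $|\omega|>R$. Up to negligible error, our polynomial is therefore an integral of cosines of affine functions with coefficients $B^{O(1)}$, against a measure of total variation $B^{O(1)}(C\ln B)^{O(\ln B)}=B^{O(\ln\ln B)}$. Sampling and interpolating the cosines uses one hidden layer, and the output ReLU uses another. ∎

**Corollary 9.1.** *Under the assumptions of Proposition 9, Boolean functions computed with margin $1$ by layers of polynomial width and weights lie in nonuniform $\mathsf{TC}^0$.*

*Proof.* Take $\varepsilon=1/2$ and round the resulting network to logarithmically many bits, as in [23]. Each layer then requires only weighted sums and comparisons of such numbers, which are in $\mathsf{TC}^0$. ∎

Finally, the depth in Proposition 9 cannot be lowered to one.

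**Proposition 10.** *Fix $\lambda\ne0$ with $\lambda p<1$. One IBNN layer with uniform lateral weights, and with polynomial width and weights, computes $\langle\mathbf x,\mathbf x'\rangle\bmod2$ on $\{0,1\}^{2N}$ with margin $1$. An SM ReLU network with one hidden layer that does so with margin $1/2$ has width or weights $2^{\Omega(N)}$.*

*Proof.* Use $4N$ active neurons. Give the others the input $-D$, and cancel their force, which is constant up to $O(e^{-D})$, through the biases of the active ones.

For each $l$, give three active neurons the inputs $x_l+x_l'$, $-x_l$ and $-x_l'$, multiplied by the sign of $\Lambda$. Give the remaining $N$ the inputs $-kA/D$ for $0\le k<N$, where $A=|\Lambda|(2\tanh1-\tanh2)>0$. Every active neuron lies within $O(N/D)$ of its input. Substituting once in Eq. (1), the last $N$ neurons have

$$z=\frac AD\big(\langle\mathbf x,\mathbf x'\rangle-k\big)+O(N^2/D^2).$$

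Parity on $\{0,\dots,N\}$ is a combination of the functions $\mathrm{ReLU}(\cdot-k)$ with bounded coefficients. So $D=CN^3$ suffices.

The lower bound is the discrepancy argument of [2]. A network with width and weights at most $B$ is within $1/4$ of a combination of $(BN)^{O(1)}$ indicators of product sets, with coefficients $(BN)^{O(1)}$. To see this, round the contributions of $\mathbf x$ and of $\mathbf x'$ to each neuron separately. By Lindsey's lemma, each such indicator has correlation at most $2^{-N/2}$ with $(-1)^{\langle\mathbf x,\mathbf x'\rangle}$. Hence $1/2\le1/4+(BN)^{O(1)}2^{-N/2}$. ∎
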